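# An $\widetilde O(n^{4/3})$ Time Algorithm for Alternating Büchi Games on Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The winning set of an alternating Büchi game with $n$ vertices can be computed in $O(n^2)$ time, and in $O(n^2/\log n)$ time when there are $O(n)$ edges. To our knowledge, no better bound was known even for planar game graphs. We give a deterministic $O((n\log n)^{4/3})$ time algorithm for planar game graphs and, more generally, for game graphs whose underlying undirected graph excludes a fixed minor. This is also polynomially below the $\widetilde O(n^{3/2})$ bound that recursion on separators gives. The same bound holds for almost-sure winning in such games with probabilistic transitions. Our analysis needs the excluded minor: we do not improve the $O(n^2)$ bound for arbitrary game graphs.

## 1 Introduction

In an *alternating Büchi game*, each vertex of a directed graph belongs to one of two players, and a set $B$ of vertices is distinguished. A token travels along the edges forever, and each step is chosen by the owner of its current vertex. Player 1 wins if the token visits $B$ infinitely often. The *Büchi game problem* asks for the start vertices from which player 1 can force a win. We write $n$ and $m$ for the numbers of vertices and edges.

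These games model liveness requirements in the synthesis of reactive systems [20]. The classical algorithm [11, 19] takes $O(nm)$ time. It repeatedly finds a *trap*, a set in which player 2 can keep the token away from $B$, and deletes it together with its attractor. Chatterjee, Jurdziński and Henzinger [6] obtained $O(n^2/\log n)$ time for $m=O(n)$. Chatterjee, Henzinger and Piterman [5] obtained $O(nm\log\Delta/\log n)$ time for maximum out-degree $\Delta\ge2$. Chatterjee and Henzinger [4] then proved the bound $O(n^2)$ for all graphs. These remain the best bounds we know of. The conditional lower bounds of [3] concern conjunctions of Büchi objectives, and the recent polynomial bounds for parity games have much larger exponents [10].

For planar graphs and graphs of low treewidth, fast algorithms are known for related problems without an adversary. Examples are decremental reachability and strong connectivity in planar digraphs [16, 14], and Markov decision processes of low treewidth [7]. We know of no earlier $O(n^{2-\varepsilon})$ bound for two-player Büchi games on planar graphs.

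**Our contributions.** Fix $h$, and consider game graphs whose underlying undirected graph has no $K_h$ minor. Suitable choices of $h$ cover planar graphs and graphs of any fixed genus. The degrees, the owners of the vertices and the set $B$ are arbitrary.

1. We solve the Büchi game problem on these graphs deterministically in $O((n\log n)^{4/3})$ time (Theorem 3.2). This improves the bounds of [4, 6] on these graphs by a factor $n^{2/3-o(1)}$.
2. We obtain the same bound, on the same graphs, for almost-sure winning in games with probabilistic transitions (Theorem 5.1).

Whether arbitrary sparse Büchi games can be solved in $O(n^{2-\varepsilon})$ time remains open.

There are two main technical ideas.

(1) As in [4, 5, 6], we look for traps in small subgraphs before examining the whole graph. Taking these subgraphs from a fixed separator hierarchy gives $\widetilde O(n^{3/2})$ time, because $\sqrt n$ successive traps may cross the top separator. We instead *learn* where to look. We cut the graph into about $n^{1/3}$ connected pieces. When a trap has been overlooked, we trace the deletions that created it, and record which pieces preceded which. The deleted sets behind these records are connected and essentially disjoint, so too many different records would produce a dense minor. It follows that the whole graph is examined only $\widetilde O(n^{1/3})$ times. The counting uses the sampling method of Clarkson and Shor [9]. Bounding the complexity of a set system by exhibiting a minor is familiar from work on VC-dimension [8].

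(2) The counting needs pieces that are vertex-disjoint and connected and have small boundaries. Frederickson's divisions [12] do not guarantee all of this, and for a star no such partition into few small pieces exists. We show that a suitable division exists once a few exceptional vertices are set aside. Its construction is a local improvement procedure, similar in spirit to those for low-degree spanning trees [13].

Section 2 contains the definitions. Section 3 presents the separator algorithm and then the new algorithm. Section 4 constructs the division, and Section 5 treats probabilistic transitions.

## 2 Definitions

**Alternating game graphs.** A *game graph* $G=((V,E),(V_1,V_2))$ is a directed graph without parallel edges, in which player $i$ owns the vertices of $V_i$. Every vertex has exactly one owner and at least one successor.

*Plays and strategies.* A *play* is an infinite walk in $(V,E)$. A *strategy* for a player selects a successor after each finite walk that ends at a vertex of that player.

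*Objectives and winning sets.* Player 1 wins a play if it visits the *Büchi set* $B\subseteq V$ infinitely often, and player 2 wins it otherwise. The *winning set* $W_i$ consists of the vertices from which some strategy of player $i$ wins against every opposing strategy. The sets $W_1,W_2$ partition $V$, and memoryless strategies suffice [11].

**Minor-free graphs.** Let $U$ be the simple undirected graph obtained from $G$ by ignoring directions and loops. We call $G$ *$K_h$-minor-free* if $U$ is. Throughout, $h$ is fixed, $G$ is $K_h$-minor-free, and hidden constants depend only on $h$.

The words *connected*, *component* and *neighbor* refer to $U$ and its induced subgraphs. For $X\subseteq V$, let $N(X)$ be the set of vertices outside $X$ with a neighbor in $X$, and let $N[X]=X\cup N(X)$. The components of $U$ can be solved separately. We therefore assume that $U$ is connected and that $n$ exceeds a suitable constant.

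**Fact 1** ([18]). There is a constant $c\ge1$ such that every simple $K_h$-minor-free graph with $q$ vertices has at most $cq$ edges. In particular, $m=O(n)$.

**Fact 2** ([1, 2, 15, 17]). In a $K_h$-minor-free graph with $q$ vertices, one can find deterministically, in $O(q^{4/3})$ time, a *separator*: a set of $O(\sqrt q)$ vertices whose removal leaves components with at most $2q/3$ vertices each.

Faster algorithms are known than Fact 2 requires. The time is linear for planar graphs [17]. For every fixed $h$ it is $O(q^{1+\varepsilon})$ by [15], and linear by [2].

*Separator trees.* The nodes of a *separator tree* of a connected set $Y$ are connected sets, and its root is $Y$. Each node $X$ has a separator $S_X$ from Fact 2, and its children are the components of $X\setminus S_X$. Sizes decrease geometrically. Hence the tree has depth $O(\log n)$ and is built in $O(|Y|^{4/3})$ time, and the separators on any downward path from $X$ contain $O(\sqrt{|X|})$ vertices in total.

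## 3 Algorithms for Büchi Games

Our algorithms delete vertices that are winning for player 2. A vertex that has not been deleted is *alive*. The graph $U$ and the notation $N(\cdot)$ always refer to the input, including its deleted vertices. We first describe the operation that both algorithms use.

*Traps.* A *trap* is a nonempty set $T$ of alive vertices, disjoint from $B$, such that

- every alive successor of a player-1 vertex of $T$ lies in $T$, and
- every player-2 vertex of $T$ has a successor in $T$.

The next fact is immediate from this definition.

**Fact 3.**
1. A union of traps is a trap, and so is each component of a trap.
2. If $T$ is a trap, and no vertex of $N(T)$ has been deleted since some earlier moment, then $T$ was a trap at that moment.

*Searches.* For $R\subseteq V$, the operation SEARCH$(R)$ computes the largest trap $T\subseteq R$, if one exists, and deletes its player-2 attractor. That is, it deletes $T$ and then repeatedly deletes

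- any player-2 vertex with a deleted successor, and
- any player-1 vertex without an alive successor.

Between searches, therefore, each alive vertex has an alive successor, and alive player-2 vertices have only alive successors. Each deleted vertex outside $T$ receives a *pointer* to a successor deleted earlier in the same search. Following pointers leads to $T$.

To compute $T$, start with the alive vertices of $R\setminus B$ and discard vertices that violate a trap condition until none does. This takes $O(|R|+1)$ time, even if $R$ contains vertices of high degree. Indeed, by Fact 1 we can orient $U$ in advance so that all out-degrees are at most $2c$, which lets us list the edges inside $R$ in $O(|R|)$ time. We also maintain the number of alive successors of each vertex. The deletions take $O(m)$ time over all searches.

LEMMA 3.1. *After any sequence of searches, all deleted vertices belong to $W_2$. If no trap remains, then the alive vertices are exactly $W_1$.*

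*Proof.* This is the classical argument; see [4, 19]. From a vertex deleted by a search, player 2 can force the token into the trap $T$ of that search, or to a vertex deleted by an earlier search. Player 2 can keep the token in $T$ unless player 1 moves it to such a vertex. The first assertion follows by induction.

If there is no trap, then the discarding process for $R=V$ discards every alive vertex outside $B$. List the alive vertices of $B$ first, and the other alive vertices in the order in which they are discarded. Outside $B$, every alive player-1 vertex has an earlier successor in this list, and every alive player-2 vertex has only earlier successors. Player 1 can thus keep the token on alive vertices and reach $B$ again and again. ∎

LEMMA 3.2. *Suppose that $Y\subseteq V$ contains no trap immediately before a sequence of consecutive searches. If the sequence deletes a vertex of $Y$, then it also deletes a vertex of $N(Y)$.*

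*Proof.* Suppose not, and consider the first search in the sequence that deletes a vertex of $Y$. Pointers lead from this vertex to a component $C$ of the trap found. The pointer path and $C$ form a connected set that avoids $N(Y)$, so $C\subseteq Y$. No earlier search of the sequence deleted a vertex of $N(C)\subseteq N[Y]$. By Fact 3, $C$ was a trap before the sequence, a contradiction. ∎

### 3.1 Separator algorithm for Büchi games

Suppose we have separator trees for some disjoint connected sets. Every node $X$ is *marked* initially, and is marked again whenever a vertex of $N[X]$ is deleted. The procedure CLEAN repeats the following step until no node is marked: choose a deepest marked node $X$, unmark it, and run SEARCH$(X)$.

Marking takes $O(n\log n)$ time in total, and choosing a node takes $O(\log n)$ time. The next lemma allows arbitrary other searches between calls of CLEAN.

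LEMMA 3.3. *Between searches, an unmarked node contains no trap. Over all calls, CLEAN searches a node $X$ at most $1+|S_X|+|N(X)|$ times.*

*Proof.* If $X$ is unmarked, no vertex of $N[X]$ was deleted during or after its last search by CLEAN. That search therefore found no trap, and by Fact 3 there is none now.

Consider the sequence of searches that starts with one search of $X$ by CLEAN and ends just before the next. It deletes a vertex of $N[X]$. At its start the children of $X$ are unmarked, so they contain no traps. If the deleted vertex lies in a child $Y$, then by Lemma 3.2 the sequence also deletes a vertex of $N(Y)\subseteq S_X\cup N(X)$. Thus each such sequence deletes a vertex of $S_X\cup N(X)$. ∎

THEOREM 3.1. *For $K_h$-minor-free game graphs, one call of CLEAN on a separator tree of $V$ computes $W_1$ in $O(n^{3/2}\log n)$ time.*

*Proof.* Correctness follows from Lemmas 3.1 and 3.3. The set $N(X)$ is contained in the separators of the ancestors of $X$, so each node is searched $O(\sqrt n)$ times. The sizes of the nodes sum to $O(n\log n)$. ∎

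### 3.2 New algorithm

**Notations.** Let $n^{1/3}\le t\le\sqrt n$. A *$t$-division* consists of $k$ pairwise disjoint connected sets, called *pieces*, and sets $A\subseteq S\subseteq V$. The components of $V\setminus S$ are called *cells*. We require:

- **(D1)** $k=O(n/t^2)$ and $|A|=O(n/t^2)$.
- **(D2)** Each piece $P$ satisfies $|P|=O(t^2)$ and $|N[P]\cap S|=O(t)$.
- **(D3)** Each vertex of $S\setminus A$ lies in a piece.
- **(D4)** Each cell $Y$ either lies inside a piece or is an *outer cell*: it meets no piece, $|Y|=O(t^2)$, and $N(Y)\subseteq A$.

Theorem 4.1 constructs a $t$-division in $O(nt+(n^2/t^2)\log n)$ time. Since $n/t^2\le t$, every cell $Y$ has $|Y|=O(t^2)$ and $|N(Y)|=O(t)$.

Let $\ell=\lfloor\log_2n\rfloor+1$. For each *level* $i\in\{0,\dots,\ell-1\}$ we maintain two sets.

- $D_i$ is a set of pieces. Whenever a vertex of a piece is deleted, that piece is added to every $D_i$.
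- $H_i$ is a set of ordered pairs of pieces, stored as a $k\times k$ matrix. It only grows. Informally, $(P,Q)\in H_i$ records that a deletion in $P$ once led to a trap that met $Q$ and about $2^i$ pieces altogether.

**The new algorithm** MINORALGO.

1. Compute a $t$-division and a separator tree of each cell. Set all $D_i$ and $H_i$ to $\emptyset$.
2. Run CLEAN on these trees.
3. If some $D_i$ is nonempty, take the least such $i$ and do the following.
   - (a) Let $R$ be the union of the pieces $Q$ with $|\{P\in D_i:(P,Q)\in H_i\}|\ge2^{i-1}$.
   - (b) Set $D_i:=\emptyset$, then run SEARCH$(R)$, and go to Step 2.
4. Run SEARCH$(V)$. If it deletes nothing, output the alive vertices and stop. Otherwise run LEARN, defined below, and go to Step 2.

Searches made by CLEAN have level $-1$. A search in Step 3 has level $i$. A search in Step 4 is *global* and has level $\ell$. By Lemma 3.3, no cell contains a trap immediately before a search of nonnegative level.

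The procedure LEARN changes only the sets $H_i$. The output is therefore correct by Lemma 3.1, whatever LEARN does. Its purpose is to make global searches rare.

**Phases and chains.** Let $g$ and $g'$ be consecutive global searches that both find a trap. The searches from $g$ to $g'$, both included, form a *phase*. A phase is *regular* if it deletes no vertex of $A$. Each search belongs to at most two phases, so at most $2|A|$ phases are not regular.

The *rank* of a set that meets $q\ge1$ pieces is $\lfloor\log_2q\rfloor$. Consider a regular phase. A component of the trap found by $g$ or $g'$ is not contained in a cell. It therefore contains a vertex of $S\setminus A$, and has a rank by (D3). Let $\rho(g)$ and $\rho(g')$ be the least ranks of components of the respective traps.

We construct a *chain* of searches $g=s_0<s_1<\dots<s_p=g'$, together with a component $C_j$ of the trap found by each $s_j$. The construction runs backwards, and starts from a component $C_p$ of rank $\rho(g')$.

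Suppose that $C_j$ has been chosen and that $s_j$ is later than $g$. Then $C_j$ was not a trap just before $g$, since otherwise $g$ would have deleted it. By Fact 3, some search $s$ with $g\le s<s_j$ deletes a vertex of $N(C_j)$. Let $s_{j-1}$ be the last such search, and let $z_{j-1}\in N(C_j)$ be a vertex that it deletes. Let $C_{j-1}$ be the component reached by following pointers from $z_{j-1}$. By Fact 3 and the choice of $s_{j-1}$,

$$C_j\text{ is a trap from the end of }s_{j-1}\text{ to the start of }s_j.\tag{1}$$

For each $j<p$, form a walk $\omega_j$ in $U$ as follows. It starts in $C_j$, at a neighbor of $z_{j-1}$ if $j\ge1$. It visits all of $C_j$ and moves to the end of the pointer path of $z_j$, using $O(|C_j|)$ steps inside $C_j$. It then follows that path backwards to $z_j$. All vertices of $\omega_j$ are deleted by $s_j$, and $\omega_0\cdots\omega_{p-1}$ is a walk.

This walk and $C_p$ form a connected set that avoids $A$ and meets $S$. By (D4) the set meets no outer cell, so all its vertices lie in pieces. Let $\rho_j$ be the rank of $C_j$.

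Call an index $j$ *anchored* if $\rho_a\ge\rho_j$ for some $a<j$, and let $a(j)$ be the largest such $a$. For an anchored $j$, take the shortest suffix of $\omega_0\cdots\omega_{j-1}$ that meets $2^{\rho_j}$ pieces. The set $\Gamma_j$ of these pieces is the *context* of $j$. Since $\omega_{a(j)}$ alone meets at least $2^{\rho_j}$ pieces, the suffix exists and lies within $\omega_{a(j)}\cdots\omega_{j-1}$.

A piece $Q$ is *unexpected* for an anchored index $j$ if it meets $C_j$ and

$$|\{P\in\Gamma_j:(P,Q)\in H_{\rho_j}\}|<2^{\rho_j-1}.$$

**The procedure** LEARN. If the global search just made ends a regular phase, construct the chain of that phase. If some anchored index $j$ has an unexpected piece $Q$, choose one such pair $(j,Q)$ and add $\Gamma_j\times\{Q\}$ to $H_{\rho_j}$. We call this an *update at level $\rho_j$*. In all other cases, change nothing.

**Running time analysis.** We first bound the number of updates. We then show that few phases can pass without one.

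LEMMA 3.4. *Let $\mathcal F$ be a family of pairwise disjoint connected sets, each meeting at most $L\ge2$ pieces. Then at most $e\,c\,kL$ unordered pairs of distinct pieces are met by a common member of $\mathcal F$.*

*Proof.* For each such pair, fix a member of $\mathcal F$ that meets both pieces, and call it the witness of the pair. Select every piece independently with probability $1/L$. A pair *survives* if its two pieces are exactly the selected pieces that meet its witness. This has probability at least
$$L^{-2}(1-1/L)^{L-2}\ge 1/(eL^2).$$

Distinct surviving pairs have distinct witnesses. Inside the witness of each surviving pair, take a shortest path between its two pieces. These paths are disjoint, and their interiors avoid all selected pieces. The pieces are connected and disjoint. Hence the graph whose vertices are the selected pieces, and whose edges are the surviving pairs, is a minor of $U$.

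By Fact 1, the expected number of surviving pairs is at most $ck/L$. Dividing by $1/(eL^2)$ gives the bound. ∎

LEMMA 3.5. *For every level $i$, we always have $|H_i|=O(2^ik)$, and there are $O(k)$ updates at level $i$.*

*Proof.* For an update at level $i$ with index $j$, let $F$ consist of $C_j$ and the vertices of the suffix that defines $\Gamma_j$. The suffix ends at $z_{j-1}\in N(C_j)$, so $F$ is connected. It meets fewer than $3\cdot2^i$ pieces, and these include both pieces of every added pair.

All vertices of $F$ are deleted in the phase of the update, and a phase has at most one update. Nonconsecutive phases share no search. Thus the sets $F$ of the odd-numbered phases are pairwise disjoint, and so are those of the even-numbered phases. Apply Lemma 3.4 to both families with $L=3\cdot 2^i$. Allowing for both orders of a pair, and for the $k$ pairs $(P,P)$, we obtain $|H_i|=O(2^ik)$.

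Since $|\Gamma_j|=2^i$, each update adds more than $2^{i-1}$ new pairs. This proves the second assertion. ∎

LEMMA 3.6. *If a regular phase from $g$ to $g'$ produces no update, then $\rho(g')>\rho(g)$.*

*Proof.* The sets $H_i$ do not change between the call of LEARN after $g$ and the call after $g'$. We prove the following claim by induction on $j$.

*Claim. If $j$ is anchored, then every search $s$ with $s_{j-1}<s\le s_j$ has level at most $\rho_j$.*

Let $i=\rho_j$ and $a=a(j)$. Every index $b$ with $a<b<j$ satisfies $\rho_b<i\le\rho_a$, and so is anchored. By induction, all searches $s$ with $s_a<s\le s_{j-1}$ have level less than $i$.

The set $D_i$ is emptied only immediately before a search of level $i$. Each piece of $\Gamma_j$ loses a vertex in one of $s_a,\dots,s_{j-1}$. Hence $\Gamma_j\subseteq D_i$ at the end of $s_{j-1}$.

Let $s^*$ be the first search after $s_{j-1}$ of level at least $i$; it exists because $g'$ has level $\ell$. When $s^*$ is chosen, $D_i$ still contains $\Gamma_j$ and is nonempty. Thus $s^*$ has level exactly $i$. No piece is unexpected for $j$, so the set searched by $s^*$ contains every piece that meets $C_j$. It therefore contains $C_j$.

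If $s^*$ came before $s_j$, it would delete $C_j$ by (1), which is impossible. Hence $s_j\le s^*$, and the claim follows.

The search $s_p=g'$ has level $\ell>\rho_p$. By the claim, $p$ is not anchored. Therefore $\rho(g')=\rho_p>\rho_0\ge\rho(g)$. ∎

LEMMA 3.7. *MINORALGO makes $O((n/t^2)\log^2n)$ global searches.*

*Proof.* By Lemma 3.5, there are $O(|A|+k\ell)$ phases that are not regular or produce an update. Ranks lie in $\{0,\dots,\ell-1\}$. By Lemma 3.6, fewer than $\ell$ of the other phases can occur in succession. The bound follows from (D1). ∎

LEMMA 3.8. *MINORALGO runs in $O(nt\log n+(n^2/t^2)\log^2n)$ time.*

*Proof.* Step 1 is within this bound by Theorem 4.1 and Fact 2. Adding pieces to the sets $D_i$ takes $O(n\log n)$ time in total. We account for the remaining work in three parts.

*Step 2.* Let $X$ be a node in the tree of a cell $Y$. Every vertex of $N(X)$ lies in $N(Y)$ or in the separator of an ancestor of $X$. Hence $|S_X|+|N(X)|=O(t)$. There are at most $n$ nodes, and their sizes sum to $O(n\log n)$. By Lemma 3.3, choosing and searching nodes takes $O(nt\log n)$ time.

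*Step 3.* Fix a level $i$ and a piece $P$. Suppose that $P\in D_i$ when a search of level $i$, other than the first, is chosen. Consider the sequence of searches made so far that starts with the previous search of level $i$. It has deleted a vertex of $P$, which lies either in $S$ or in a cell $Y\subseteq P$. In the second case, Lemma 3.2 shows that the sequence has deleted a vertex of $N(Y)$. In both cases it has deleted a vertex of $N[P]\cap S$.

By (D2), we therefore have $P\in D_i$ in only $O(t)$ executions of Step 3(a) at level $i$. In particular, there are $O(tk)$ searches of level $i$.

Let $d(P)$ be the final number of pairs in $H_i$ with first entry $P$. Each set $R$ consists of at most $2^{1-i}\sum_{P\in D_i}d(P)$ pieces. By Lemma 3.5, the total number of pieces searched at level $i$ is at most
$$2^{1-i}\cdot O(t)\cdot|H_i|=O(tk).$$
Searching them costs $O(t^3k)=O(nt)$. Computing one set $R$ takes an additional $O(k|D_i|)$ time, which sums to $O(tk^2)=O(nt)$. The $O(\log n)$ overhead per pass through Steps 2 and 3 is also within this bound. Over all levels we obtain $O(nt\log n)$.

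*Step 4.* A global search and the construction of a chain each take $O(n)$ time. By Lemma 3.7, their total cost is $O((n^2/t^2)\log^2n)$.

To find the contexts, traverse the walk and keep the pieces in a move-to-front list. On reaching the end of $\omega_{j-1}$, the context $\Gamma_j$ consists of the first $2^{\rho_j}$ entries. Testing $j$ for an unexpected piece then takes $O(k|C_j|)$ time. A vertex occurs in the chains of at most two phases, so all tests take $O(kn)=O(nt)$ time. ∎

Choosing $t=(n\log n)^{1/3}$ in Lemma 3.8, and using Lemma 3.1, gives our main result.

THEOREM 3.2. *For every fixed $h$, given a $K_h$-minor-free game graph with $n$ vertices and a Büchi set $B$, the deterministic algorithm* MINORALGO *computes the winning set $W_1$ in $O((n\log n)^{4/3})$ time.*

## 4 Connected Division Algorithm

In this section we construct a $t$-division. The construction involves only the undirected graph $U$.

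**Notations.** Fix a separator tree of $V$. Let $c_1$ be a constant such that the separators on any downward path from a node $X$ contain at most $c_1\sqrt{|X|}$ vertices. Define $r$ by
$$t=10c(c_1+1)\sqrt r.$$
Since $n$ is large, $1\le r\le n$.

Let $S_0$ be the union of the separators of the nodes with more than $r$ vertices. For each $j\ge0$, the nodes with size in $((3/2)^jr,(3/2)^{j+1}r]$ are pairwise disjoint. Summing over $j$ gives $|S_0|=O(n/\sqrt r)$.

For a vertex $v$, let $Z(v)$ be the union of the separators of all nodes that contain $v$. Then $v\in Z(v)$ and
$$|Z(v)\setminus S_0|\le c_1\sqrt r\le t.\tag{2}$$

We maintain a growing set $S'$, initially $S_0$. The *weight* of $X\subseteq V$ is
$$w(X)=\frac{|X|}{r}+\frac{|N[X]\cap S'|}{t}.$$
It is monotone and subadditive in $X$, and it does not decrease when $S'$ grows. A set is *heavy* if its weight is at least 1, and *light* otherwise.

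LEMMA 4.1. *In $O(n\log n)$ time, any connected set $X$ can be ordered as $v_1,\dots,v_q$ so that, for every $i$, the prefix $\{v_1,\dots,v_i\}$ is connected and every edge from this prefix to the rest of $X$ has an endpoint in $Z(v_i)$.*

*Proof.* We give a recursive construction for a connected set $X$ contained in a node $Y$, with a prescribed first vertex. Contract each component of $X\setminus S_Y$; each such component lies in a child of $Y$. List the vertices of the contracted graph in breadth-first order, starting at the one that contains the prescribed vertex. Replace each contracted component by its recursively computed order. That order starts at the prescribed vertex if the component comes first, and otherwise at a vertex with a neighbor earlier in the list.

All prefixes are connected. Consider an edge of $X$ that leaves the prefix ending in $v_i$. Either it has an endpoint in $S_Y\subseteq Z(v_i)$, or it lies inside the component that contains $v_i$, where induction applies. Each depth of the recursion takes $O(n)$ time. ∎

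LEMMA 4.2. *Let $X$ be connected with $w(X)>4$. In $O(n\log n)$ time we can find a vertex $v\in X$ and one of the following outcomes:*

1. *a partition of $X$ into two heavy connected sets, such that every edge between them has an endpoint in $Z(v)$; or*
2. *every component of $X\setminus\{v\}$ is light.*

*Proof.* Use the order of Lemma 4.1. By binary search, find the least $i$ such that all components of $X\setminus\{v_1,\dots,v_i\}$ are light. Each test takes $O(n)$ time, and $i\ge1$.

Put $v=v_i$, and let $Y'$ be the component of $X\setminus\{v_1,\dots,v_{i-1}\}$ that contains $v$. By the choice of $i$, the set $Y'$ is heavy and the components of $Y'\setminus\{v\}$ are light. The set $Y=X\setminus Y'$ is empty or connected, since it consists of a prefix and of components adjacent to that prefix.

While $Y$ is light and some component of $Y'\setminus\{v\}$ is adjacent to $Y$, move one such component from $Y'$ to $Y$. This preserves the connectivity of both sets, and takes $O(n)$ time in total.

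Suppose that $Y$ ends up light. The components of $X\setminus\{v\}$ are then $Y$, if it is nonempty, and the components that were not moved. This is outcome 2.

Suppose that $Y$ ends up heavy. If nothing was moved, then $Y'$ is heavy. Otherwise $w(Y)<2$, and so $w(Y')\ge w(X)-w(Y)>1$. An edge between $Y$ and $Y'$ is either incident with $v$, or joins a component of $X\setminus\{v_1,\dots,v_i\}$ to the prefix $\{v_1,\dots,v_i\}$. In both cases it has an endpoint in $Z(v)$. This is outcome 1. ∎

**The division algorithm.** We maintain a partition of $V$ into *parts*, and a growing set $A$. A part is either *plain* or a *star*. A star is further partitioned into a *center*, which is a vertex of $A$, and sets called *branches*. A *block* is a plain part, a branch, or a singleton consisting of a center.

Initially $A=\emptyset$, and $V$ is a single plain part. We repeatedly apply the first applicable rule below.

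1. If a star has a heavy branch, make that branch a new plain part. The remainder stays a star if its weight exceeds 3, and becomes plain otherwise.
2. If a plain part $X$ has weight greater than 4, apply Lemma 4.2. In outcome 1, split $X$ into the two sets, make both plain, and add $Z(v)$ to $S'$. In outcome 2, add $v$ to $A$ and make $X$ a star with center $v$, whose branches are the components of $X\setminus\{v\}$.
3. If a star of weight greater than 4 has a branch $Y$ with a vertex $x\in N(Y)\setminus A$, move $Y$ into the block that contains $x$.

LEMMA 4.3. *The following assertions hold throughout.*

1. *Every part is connected and heavy, and every star has weight greater than 3.*
2. *Every branch is connected, is adjacent to its center, and has weight less than 2.*
3. *Every edge between different blocks has an endpoint in $S'\cup A$.*

*Proof.* The assertions hold initially.

Rule 1 leaves a connected remainder of weight greater than $3-2=1$. It splits no block.

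When Rule 2 or Rule 3 is applied, all branches are light. In outcome 1 of Rule 2, adding $Z(v)$ raises each weight by at most 1, by (2), and covers the newly cut edges. In outcome 2, the new branches are light, and all newly cut edges are incident with $v\in A$.

In Rule 3, the star keeps weight greater than $4-1=3$ and stays connected. Since $x\notin A$, the receiving block is a plain part or a branch, and it stays connected. If it is a branch, it becomes the union of two light sets. No block is split. ∎

LEMMA 4.4. *Rules 1 and 2 are applied $O(n/r)$ times, and Rule 3 is applied $O(n)$ times. There are always $O(n/r)$ parts, and we have $|A|=O(n/r)$ and $|S'|=O(n/\sqrt r)$.*

*Proof.* Suppose that there are currently $q$ parts. By (2), we have $|S'|\le|S_0|+c_1q\sqrt r$.

We count the pairs $(s,X)$ in which $X$ is a part and $s\in N(X)\cap S'$. Color each part red or blue, independently and uniformly. A given pair has $X$ red and $s$ in a blue part with probability $1/4$. The pairs with this property are distinct edges of a minor of $U$, obtained by contracting the red parts and keeping only the vertices of $S'$ from the blue parts. By Fact 1, there are thus at most $4c(|S'|+q)$ pairs in all.

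Since all parts are heavy, the definition of $r$ gives
$$q\le\sum_X w(X)\le\frac nr+\frac{5c(|S'|+q)}t\le\frac nr+\frac{5c|S_0|}t+\frac q2 .$$
Hence $q=O(n/r)$, and the bound on $|S'|$ follows.

Rule 1 and outcome 1 of Rule 2 each increase the number of parts by one, and create at most two plain parts. Outcome 2 uses up a plain part. No rule decreases the number of parts. This bounds the applications of Rules 1 and 2, and also $|A|$.

Each application of Rule 3 decreases the number of branches. It remains to count the branches created in outcome 2. Call a plain part *large* if it has more than $5r$ vertices. Rule 1 creates no large plain part. Rule 3 is applied only when all plain parts have at most $4r$ vertices, and it moves fewer than $r$ vertices, so it creates none either.

Large plain parts therefore arise only by repeatedly splitting $V$. Those that are turned into stars are pairwise disjoint, and produce at most $n$ branches. The other applications of outcome 2 produce $O(n/r)\cdot5r=O(n)$ branches. ∎

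**Running time analysis.** After each application of Rule 1 or 2, we rebuild the following data in $O(n)$ time.

- The sizes and weights of all parts and branches, and a union-find structure for the blocks.
- For each branch $Y$, the list $N[Y]\cap S'$, which has fewer than $2t$ entries, and a list of the edges incident with $Y$.
- For each star, a list of its branches whose edge lists are nonempty.
- For each part $X$ and each $s\in S'$, the number of blocks $Y$ of $X$ with $s\in N[Y]$. This table has $O(n^2/t^3)=O(n)$ entries.

An application of Rule 3 updates these data in $O(t)$ time, with edge lists joined by concatenation. Checking the weights of the changed branch and of all parts then takes $O(n/r)=O(t)$ time.

To find an application of Rule 3, scan the edge lists in the stars of weight greater than 4. Drop every scanned edge whose other endpoint lies in the same branch or in $A$. Until the next rebuild, $A$ is fixed and blocks only merge, so a dropped edge cannot become usable. Dropping edges takes $O(n\log n)$ time between consecutive rebuilds.

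By Lemmas 4.2 and 4.4, the rules take $O(nt+(n^2/r)\log n)$ time in total. The separator tree takes $O(n^{4/3})=O(nt)$ time.

THEOREM 4.1. *For a connected $K_h$-minor-free graph and $n^{1/3}\le t\le\sqrt n$, a $t$-division can be computed in $O(nt+(n^2/t^2)\log n)$ time.*

*Proof.* Apply the rules until none is applicable. Let the pieces be the parts of weight at most 4. Let $S$ consist of $A$ and of the vertices of $S'$ that lie in pieces.

Lemma 4.4 gives (D1), and (D3) holds by definition. A piece $P$ has at most $4r$ vertices, and $|N[P]\cap S|\le4t+|A|=O(t)$. This is (D2).

Every other part is a star, and each of its branches $Y$ is light and satisfies $N(Y)\subseteq A$. Thus an edge from a piece to such a star has an endpoint in $A$. An edge between two pieces has an endpoint in $S$, by Lemma 4.3. Hence a cell that meets a piece lies inside it.

Any other cell lies inside a branch $Y$ of one of these stars, and so has fewer than $r$ vertices. Its neighbors lie in $S\cap N[Y]$. This set is contained in $A$, because $Y$ meets no piece and $N(Y)\subseteq A$. This proves (D4). ∎

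## 5 Games with Probabilistic Transitions

A *stochastic game graph* also has *random* vertices. At such a vertex the next vertex is drawn from a fixed distribution that is positive on every outgoing edge. A vertex is *almost-sure winning* if player 1 has a strategy from it that visits $B$ infinitely often with probability 1, against every strategy of player 2.

We modify SEARCH in the standard way. In the definition of a trap, random vertices are treated as player-1 vertices. In the deletion of the attractor, they are treated as player-2 vertices. Alive random vertices then have only alive successors between searches.

THEOREM 5.1. *For every fixed $h$, the almost-sure winning vertices for a Büchi objective in a $K_h$-minor-free stochastic game graph with $n$ vertices can be computed deterministically in $O((n\log n)^{4/3})$ time.*

*Proof.* Run MINORALGO with the modified SEARCH. The running time analysis uses only the cost of SEARCH$(R)$, the fact that it deletes every trap inside $R$, the pointers, and Fact 3. All of these are unchanged.

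Let player 2 follow the pointers, and stay inside each trap that was found. From a vertex deleted by a search, the token reaches, with positive probability, the trap $T$ of that search or a vertex deleted by an earlier search. From $T$, it either stays in $T$ almost surely, or reaches a vertex deleted by an earlier search with positive probability. By induction, no deleted vertex is almost-sure winning.

At termination there is no trap. Order the alive vertices as in Lemma 3.1, and let player 1 use the strategy given there. The token stays on alive vertices. Outside $B$, both players move it to an earlier vertex, and a random vertex does so with positive probability. From every alive vertex, $B$ is therefore reached within $n$ steps with probability bounded away from zero. Hence $B$ is visited infinitely often with probability 1. ∎
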